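# An All-or-Nothing Threshold for Principal Subspace Estimation Under Information Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be the adjacency matrix of a stochastic block model on $d$ nodes with common expected degree $s$, where $(\log d)^{1+c}\le s\le d^{o(1)}$. The graph is hidden, and we observe $n$ Gaussian signals that have passed through an unknown polynomial filter $f(A)$. We determine the number of signals needed to estimate the principal subspace of the model, including the constant. It is $n_*=s\log d/K$, where $K$ is an explicit logarithmic integral of the filter against the semicircle law. Above $n_*$, an estimator that does not know the filter recovers the subspace, the communities and almost all edges. Below $n_*$, under a nondegeneracy condition, no estimator does asymptotically better than one that ignores the data, even if the filter is known. Thus blind community detection needs as many signals as learning the graph itself. For noiseless filters with decaying coefficients, the minimax sample size is $(1+o(1))s\log d$. The proof combines Stein's method, an adaptive exposure of the predictable edges, and an entropy inequality on trees.

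## 1 Introduction

We consider a hidden random graph on $d$ nodes with adjacency matrix

$$A=L_0+S_0,\qquad L_0=\frac sd\,ZPZ^T. \tag{1.1}$$

Here $Z$ is the membership matrix of $r$ communities, $s$ is the expected degree, and $S_0$ is the sampling noise of the edges. The data are

$$y_j=f(A)x_j+\sigma\xi_j,\qquad j=1,\dots,n, \tag{1.2}$$

where $x_j,\xi_j$ are independent standard Gaussian vectors, $f$ is an unknown polynomial and $\sigma\ge0$. We ask how large $n$ must be for the principal subspace of $L_0$ to be estimable.

Model (1.2) is the basic model of diffusion in graph signal processing. It supports two tasks. *Topology inference* seeks the edges of $A$ (Segarra et al., 2017). *Blind community detection* seeks only $Z$ (Wai et al., 2020; Schaub et al., 2020), and a main motivation for it is that there may be too few signals to learn the edges. Zhou, Li and Zhou (2021) analyzed principal component analysis (PCA) in this model with $\sigma=0$. Their bound gives consistency when $n\gg d/s$. They left its optimality open and noted the lack of tools for a lower bound.

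We show that on sparse graphs the two tasks have the same sharp threshold. With $\mu$ the semicircle law on $[-2,2]$, it is

$$n_*=\frac{s\log d}{K},\qquad K=\log\int\big(f(\sqrt s\,t)^2+\sigma^2\big)d\mu-\int\log\big(f(\sqrt s\,t)^2+\sigma^2\big)d\mu. \tag{1.3}$$

The formula has a simple reading. The graph has entropy about $\frac12ds\log d$, and one signal carries at most about $\frac12dK$ nats about it. However, this count does not prove a lower bound for the communities. They have entropy only $O(d)$, which a bounded number of signals could in principle supply. We must show that, of the order $ds\log d$ nats in the data, only $o(d)$ concern $Z$. Nor does the count show that $n_*$ signals suffice.

Our first idea is that the posterior mean of the covariance is a Stein kernel for the law of the data. Hence the data are nearly Gaussian unless they predict part of the graph. Our second idea is to expose the predictable edges adaptively. Each exposed edge accounts for about $\log d$ nats of information. An inequality on trees shows that the signals can supply only about $nK/s$ nats per edge, however the edges are selected. Below $n_*$ this forces the exposed set to be very small.

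Several lines of work are related to ours. Schaub et al. (2020) give spectral guarantees for a fixed hidden block model, and Roddenberry et al. (2020) treat a graph that is redrawn for each signal. Sparse covariance matrices and Gaussian graphical models of bounded degree can be learned from logarithmically many samples (Bickel and Levina, 2008; Misra et al., 2020). Anandkumar et al. (2012) use an entropy count like the one above for Erdős–Rényi graphical models, obtaining a lower bound for recovering edges. All-or-nothing transitions are known in sparse regression (Reeves et al., 2019), graph matching (Wu et al., 2022) and planted subgraph problems (Mossel et al., 2023; Hou and Liu, 2026). In (1.2) the hidden graph enters through a matrix function in the covariance, and the target is a coarse parameter of its prior.

Our **contribution** is the sharp threshold (1.3). Section 3 gives the information bound from which both sides follow. Section 4 proves impossibility below $n_*$, constructs an estimator above $n_*$, and applies the results to blind community detection. Section 5 treats the noiseless filters of Zhou, Li and Zhou (2021). We know of no earlier sharp threshold, for either task, in this model. Proofs are in the supplementary material.

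## 2 Preliminaries

### 2.1 Notations

Limits are taken as $d\to\infty$. We write $a\lesssim b$ for $a\le Cb$, where $C$ depends only on the fixed parameters. A graph is identified with its edge set and with its adjacency matrix, and $|G|$ is its number of edges. The degrees of $A$ are $D=(D_i)$, and $Y=(y_1,\dots,y_n)$. We write $\gamma_T=\mathcal N(0,T)$, and $\gamma_T^n$ for its $n$-fold product. Entropy, mutual information and relative entropy are $H$, $I(\cdot\,;\cdot)$ and $\mathrm{KL}$. We use two standard inequalities:

$$\mathbb E_{Q'}\phi\le \mathrm{KL}(Q'\|Q)+\log\mathbb E_Qe^{\phi}, \tag{2.1}$$

$$H(X)\le\theta\,\mathbb E|X|+me^{-\theta}. \tag{2.2}$$

In (2.2), $X$ is a random subset of a set of size $m$, and $\theta>0$.

### 2.2 Random Graph Model

**Assumption 1.** Fix $r\ge2$, a positive probability vector $\pi$, and a symmetric positive definite $r\times r$ matrix $P$ with positive entries and $P\pi=\mathbf 1$. The labels $z_i$ are i.i.d. with law $\pi$. Given $z$, edges are independent with probabilities $sP_{z_iz_j}/d$. For some fixed $c>0$, $(\log d)^{1+c}\le s\le d^{o(1)}$.

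We denote by $U\in\mathbb R^{d\times r}$ the matrix of the $r$ leading eigenvectors of $L_0$.

**Example 1.** Take $\pi$ uniform and $P$ proportional to $\lambda I+(1-\lambda)\mathbf 1\mathbf 1^T$, with $\lambda\in(0,1)$.

**Remark 1.** The condition $P\pi=\mathbf 1$ is the usual requirement that degrees do not reveal the labels.

**Proposition 2.1.** With probability tending to one, $(z,A)$ is *typical*, which means the following.

- (T1) Each community $a$ has size within $d^{2/3}$ of $\pi_ad$, and $|\sum_{i:z_i=a}(D_i-s)|\le d^{3/4}$.
- (T2) $\max_i|D_i-s|\le4\sqrt{s\log d}$, and at most $de^{-(\log s)^2/4}$ nodes have $|D_i-s|>\sqrt s\log s$.
- (T3) $\|A-L_0\|_{op}\le3\sqrt s$.
- (T4) At most $\sqrt d$ nodes lie on cycles of length at most $(\log d/\log s)^{1/2}$.

Properties (T1), (T2) and (T4) follow from Chernoff's and Markov's inequalities. For (T3), Benaych-Georges et al. (2020, Theorem 3.2 and (2.4)) show that, when $s\gg\log d$ and the edge probabilities are comparable,

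$$\|A-L_0\|_{op}\le(2+o_P(1))\sqrt s. \tag{2.3}$$

A graph is called typical if it belongs to a typical pair.

### 2.3 Polynomial Filters

Put

$$v=\int\big(f(\sqrt s\,t)^2+\sigma^2\big)d\mu,\qquad g(t)=\frac{f(\sqrt s\,t)^2+\sigma^2}{v},\qquad \Sigma=g(A/\sqrt s).$$

Given $A$, each signal has covariance $v\Sigma$. Also $K=K(g)=-\int\log g\,d\mu$.

**Assumption 2.** We have $\deg f\le\ell$ and $K(g)\ge K_0$, for fixed $\ell$ and $K_0>0$. Otherwise $f$ and $\sigma$ may depend on $d$.

The function $g$ lies in the compact set $\mathcal G$ of nonnegative polynomials of degree at most $2\ell$ with $\int g\,d\mu=1$. Remez's inequality gives $\mu\{g\le\varepsilon\}\lesssim\varepsilon^{1/(2\ell)}$ on $\mathcal G$, so $K$ is continuous on $\mathcal G$. Unless the scale is being estimated, we normalize $v=1$.

If $\Sigma$ is singular, a signal satisfies exact linear relations that depend on the graph. The lower bound therefore needs some control of small eigenvalues.

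**Assumption 3** (Nondegeneracy). The following quantity, taken to be infinite when $\Sigma$ is singular, is bounded in probability:

$$\Lambda=\sup_{0<t\le1}\frac{\log\det(I+t\Sigma^{-1})}{d\,t^{1/4}}.$$

**Remark 2.** By (2.3), Assumption 3 holds if $g$ is bounded below by a positive constant on $[-2,\infty)$. This covers every filter at any fixed positive noise level $\sigma^2/v$, and noiseless filters that stay away from zero there. Section 5 treats noiseless filters with a zero inside the spectrum. The upper bound does not use Assumption 3.

## 3 Information Bounds via Stein's Method

For a mixture of centered Gaussians, the posterior mean of the covariance is a Stein kernel. The HSI inequality of Ledoux, Nourdin and Peccati (2015) then bounds the relative entropy to a Gaussian. We need to condition on edges selected using the data, and this destroys the mixture structure. The next lemma adapts their semigroup argument to allow for it.

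**Lemma 1.** Let $V$ take finitely many values. Let $\Gamma=\Gamma(V)$ and a fixed $T$ be $p\times p$ matrices with $0\prec\Gamma\preceq MI$ and $M^{-1}I\preceq T\preceq MI$. Let $X$ be a random vector with $\mathcal I=\mathbb E\,\mathrm{KL}(P_{X|V}\|\gamma_\Gamma)<\infty$. Put $X_t=X+\sqrt t\,\xi$ with $\xi$ an independent standard Gaussian vector, and $\mathcal R(t)=pt+\mathbb E\log\det(I+t\Gamma^{-1})$. For $0<t\le1/2$,

$$\mathrm{KL}(P_X\|\gamma_T)\le\mathrm{KL}(P_{X_t}\|\gamma_{T+tI})+C_M\big(\mathcal I+\mathcal R(t)\big), \tag{3.1}$$

$$\mathrm{KL}(P_X\|\gamma_T)\le C_M\Big(\mathcal I+\mathcal R(t)+\log(1/t)\,\mathbb E\big\|\mathbb E[\Gamma|X]-T\big\|_F^2\Big). \tag{3.2}$$

Next we describe the covariance explained by a known set of edges. Let $\chi_m$ be the orthonormal polynomials of $\mu$, so that $\chi_1=t$ and $\chi_2=t^2-1$. Put $c_m=\int g\chi_m\,d\mu$. For a graph $G$, define

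$$N(G)_{ij}=c_ms^{-m/2}\quad\text{if }\operatorname{dist}_G(i,j)=m\in\{1,\dots,2\ell\},$$

and $N(G)_{ij}=0$ otherwise.

Let $\psi(x)=x-1-\log x$, so that $\mathrm{KL}(\gamma_T\|\gamma_I)=\frac12\operatorname{tr}\psi(T)$. For $\kappa\in(0,1)$, let $\psi_\kappa$ be the $C^2$ function on $\mathbb R$ that equals $\psi$ on $[\kappa,\infty)$ and has $\psi_\kappa''(x)=\max(x,\kappa)^{-2}$. Finally put

$$b_*=\frac{d\log^7s}{s},\qquad\text{so that}\qquad b_*\log d=o(d).$$

**Lemma 2.** Fix $\kappa$. Uniformly over $g\in\mathcal G$, typical $A$ and all subgraphs $B\subseteq A$,

$$\operatorname{tr}\psi_\kappa\big(I+N(B)\big)\le\big(2K(g)+o(1)\big)\frac{|B|+b_*}{s}.$$

**Remark 3.** The lemma says that no subgraph is more informative per edge than the whole graph. Its proof uses the averaging argument for supermodular functions of Shapley (1971). Related entropy inequalities for Gaussian processes on trees appear in Backhausz and Szegedy (2019).

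These two lemmas lead to the main estimate.

**Theorem 3.1.** *Let Assumption 1 hold, let $g\in\mathcal G$ and $n=O(s\log d)$, and fix $\Lambda_0$. Suppose that the event $\mathcal E=\{(z,A)\text{ is typical},\ \Lambda\le\Lambda_0\}$ has probability at least $1/2$, and condition on it. There are side information $W=(z,W')$, independent of $Y$ given $A$, a matrix $\Sigma_0=\Sigma_0(W')$ and a number $b\in[b_*,ds]$ such that*

$$I(z;W')=o(d),\qquad H(W)=o(ds\log d),\qquad\|\Sigma_0-I\|_{op}=o(1),$$

$$\mathbb E\,\mathrm{KL}\big(P_{Y|W}\|\gamma^n_{\Sigma_0}\big)\le\Big(\frac n{n_*}-1+o(1)\Big)b\log d+b_*\log d. \tag{3.3}$$

*The error terms are uniform in $g$.*

**Remark 4.** Below $n_*$, the right side of (3.3) is at most $o(d)$, which is the precision needed for communities. At $n_*$ it is $o(ds\log d)$. This shows that the signals deliver their full information until the entropy of the graph is exhausted.

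## 4 Principal Subspace Estimation of the Hidden Graph

### 4.1 The Sharp Threshold

**Theorem 4.1** (Nothing). *Let Assumptions 1–3 hold, and let $n\le(1-\delta)n_*$ for a fixed $\delta>0$. Then*

$$I(z;Y)=o(d).$$

*Every estimator $\widehat U\in\mathbb R^{d\times r}$ with orthonormal columns satisfies*

$$\|\widehat U\widehat U^T-UU^T\|_F^2\ge2(r-1)-o_P(1). \tag{4.1}$$

*Every estimator $\widehat A$ with at most $ds$ edges satisfies $\mathbb E|\widehat A\cap A|=o(ds)$. These statements hold even if $f$ and $\sigma$ are known.*

The value $2(r-1)$ is attained without data, by any fixed subspace that contains $\mathbf 1$.

For the converse we use Algorithm 1. It depends on $s,\pi,P,\ell,K_0$ and $\delta$, but not on $f$ or $\sigma$. The constant $\theta>0$ is small, and $\varepsilon_d\to0$ slowly. Both are chosen in the proof.

> **Algorithm 1: List decoding with a held-out sample**
>
> 1. Keep at most $\lceil2s\log d/K_0\rceil$ signals, and let $n$ be their number. Let $\hat v$ be the largest power of 2 not exceeding $\|Y\|_F^2/(nd)$. Divide the signals by $\sqrt{\hat v}$ and add independent $\mathcal N(0,\theta I)$ noise.
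> 2. Take a $d^{-3}$-net of $[1/2,4]\times\{g\in\mathcal G:g\ge\theta/4\}$. For each $(v',g')$ in it, compute the posterior of the graph given typicality and the first $\lfloor n/(1+\delta/4)\rfloor$ signals. List the triples $(A',v',g')$ for which $A'$ has posterior mass at least $\exp(-\varepsilon_d\,ds\log d)$.
> 3. Let $\widehat A$ be the graph in the listed triple that maximizes the likelihood of the remaining signals.
> 4. Output $\widehat A$ and its $r$ leading eigenvectors $\widehat U$.

**Theorem 4.2** (All). *Let Assumptions 1 and 2 hold, and let $n\ge(1+\delta)n_*$ for a fixed $\delta\in(0,1)$. Uniformly over $f$ and $\sigma$, Algorithm 1 satisfies*

$$|\widehat A\triangle A|=o_P(ds),\qquad\|\widehat U\widehat U^T-UU^T\|_F=o_P(1).$$

**Remark 5.** The threshold does not depend on $r$, $\pi$ or $P$. Stronger communities do not lower it. Algorithm 1 takes exponential time, so Theorem 4.2 is a statement about information only.

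### 4.2 Application in Blind Community Detection

Let $\operatorname{acc}(\hat z)$ be the fraction of correctly labeled nodes, maximized over permutations of the labels.

**Theorem 4.3.** *Under the conditions of Theorem 4.1, every estimator has $\operatorname{acc}(\hat z)\le\max_a\pi_a+o_P(1)$. Under the conditions of Theorem 4.2, constant-factor approximate $k$-means on the rows of $\widehat U$ has $\operatorname{acc}(\hat z)=1-o_P(1)$.*

**Remark 6.** The accuracy $\max_a\pi_a$ is that of a constant labeling. So the first nontrivial estimate of the communities and an almost exact estimate of the graph become possible at the same sample size. In this regime, bypassing topology inference saves no samples to first order.

## 5 Noiseless Filters with Decaying Coefficients

Let $\sigma=0$. With the linear coefficient normalized to one and the intercept of order at most $\sqrt s$, the filters of Zhou, Li and Zhou (2021) are

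$$f(x)=\alpha\sqrt s+x+\sum_{i=2}^\ell a_ix^i,\qquad|\alpha|\le\alpha_0,\quad0\le a_i\le C_0s^{1-i}. \tag{5.1}$$

Here $\alpha_0,C_0>0$ are fixed. Since $f(\sqrt s\,t)/\sqrt s\to\alpha+t$ coefficientwise, $K(g)$ tends to

$$K_\alpha=\log(1+\alpha^2)-2\int\log|\alpha+t|\,d\mu(t).$$

For $|\alpha|\le2$ the integral equals $\alpha^2/4-1/2$, so $K_\alpha=1+\log(1+\alpha^2)-\alpha^2/2$.

**Theorem 5.1.** *Let Assumption 1 hold, and fix $\delta\in(0,1)$.*

*(i) If $n\ge(1+\delta)s\log d/K_\alpha$, the conclusions of Theorem 4.2 hold for the filter (5.1). For any $a_2,\dots,a_\ell$ and all $\alpha$ outside a set of Lebesgue measure $o(1)$, the conclusions of Theorem 4.1 hold if $n\le(1-\delta)s\log d/K_\alpha$.*

*(ii) If $\alpha_0\le1$, then, with the supremum taken over the filters (5.1),*

$$\inf_{\widehat U}\sup_f\mathbb E\|\widehat U\widehat U^T-UU^T\|_F^2\longrightarrow\begin{cases}2(r-1),&n\le(1-\delta)s\log d,\\0,&n\ge(1+\delta)s\log d.\end{cases}$$

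**Remark 7.** The PCA guarantee for this class requires $n\gg d/s=d^{1-o(1)}$, while the threshold is $d^{o(1)}$. The same guarantee shows that some upper bound on $s$ is necessary, since $d/s\ll s\log d$ when $s\ge\sqrt d$.

## 6 Conclusion

We found the sharp sample size for estimating the principal subspace of a sparse hidden block model from diffused signals. It coincides with the sample size for learning almost all edges. Three questions remain open: how close polynomial-time methods can come to $n_*$, what the threshold is when $s$ is a power of $d$, and whether the exceptional intercepts in Theorem 5.1(i) can be removed. In particular, for the single noiseless filter $f(x)=x$ we prove only the upper bound.

# Supplementary Material

## A Proof of Lemma 1

Let $p_\tau$ be the density of $X_\tau$. Define the relative scores

$$w_\tau=\nabla\log\frac{p_\tau}{\gamma_{T+\tau I}},\qquad u_\tau=\nabla\log\frac{p_\tau(\cdot|V)}{\gamma_{\Gamma+\tau I}},$$

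both evaluated at $X_\tau$. Put $F(\tau)=\mathbb E|w_\tau|^2$ and $\mathcal D(\tau)=\mathrm{KL}(P_{X_\tau}\|\gamma_{T+\tau I})$. By (2.1), $\mathbb E|X|^2\le C_M(p+\mathcal I)$, and hence $\mathcal D(0)<\infty$. De Bruijn's identity gives

$$2\mathcal D(t)=\int_t^\infty F(\tau)\,d\tau,\qquad2\mathcal I=\int_0^\infty\mathbb E|u_\tau|^2d\tau.$$

**Proof of (3.1).** A marginal score is the posterior mean of the conditional score. Therefore

$$w_\tau=\mathbb E\big[u_\tau+(T+\tau I)^{-1}X_\tau-(\Gamma+\tau I)^{-1}X_\tau\,\big|\,X_\tau\big].$$

The first two terms contribute at most $C_M(\mathcal I+pt)$ to $\int_0^tF$. For the third,

$$\int_0^t\mathbb E|(\Gamma+\tau I)^{-1}X_\tau|^2d\tau\le\mathbb E\,X^T\big(\Gamma^{-1}-(\Gamma+tI)^{-1}\big)X+\mathbb E\log\det(I+t\Gamma^{-1}).$$

In the variable $\Gamma^{-1/2}X$, the quadratic form has matrix $t(\Gamma+tI)^{-1}\preceq I$. Applying (2.1) to one quarter of it bounds its mean by $4\mathcal I+2\,\mathbb E\operatorname{tr}t(\Gamma+tI)^{-1}$. Since $t/(x+t)\le\log(1+t/x)$, (3.1) follows.

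**Proof of (3.2).** Whitening changes each term by at most a factor depending on $M$, so assume $T=I$. For $\tau>0$, the first two derivatives of the log densities are expressed through conditional moments of $\xi$. They have all moments, which justifies the integrations by parts below.

The derivative of the Fisher information of $p_\tau$ is $-\mathbb E\|\nabla^2\log p_\tau\|_F^2$ (Villani, 2000). With $h(\tau)^2=\mathbb E\|\nabla w_\tau\|_F^2$, expanding the squares gives

$$F'=-h^2-\frac{2F}{1+\tau}.$$

Thus $F$ decreases, and

$$\int_t^\infty\tau h^2\,d\tau\le tF(t)+\int_t^\infty F\le2\mathcal D(0). \tag{A.1}$$

Integrating by parts, first unconditionally and then given $V$, yields

$$F=-\mathbb E\operatorname{div}w_\tau+\frac{\mathbb E\,w_\tau^TX_\tau}{1+\tau},\qquad\mathbb E\,w_\tau^TX_\tau=\mathbb E\langle\Gamma+\tau I,\nabla w_\tau\rangle+\mathbb E\,w_\tau^T(\Gamma+\tau I)u_\tau.$$

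Consequently

$$(1+\tau)F=\mathbb E\langle\Gamma-I,\nabla w_\tau\rangle+\mathbb E\,w_\tau^T(\Gamma+\tau I)u_\tau.$$

Let $S^2=\mathbb E\|\mathbb E[\Gamma|X]-I\|_F^2$. Because $\xi$ is independent of $(V,X)$, the first term is at most $Sh$. The second is at most $(1+\tau)(F+M^2\mathbb E|u_\tau|^2)/2$. Hence

$$F\le\frac{2Sh}{1+\tau}+M^2\,\mathbb E|u_\tau|^2.$$

Integrate over $[t,\infty)$, using Cauchy–Schwarz and (A.1). This gives

$$\mathcal D(t)\le2S\sqrt{\mathcal D(0)\log(1/t)}+M^2\mathcal I\le\tfrac12\mathcal D(0)+2S^2\log(1/t)+M^2\mathcal I.$$

Combining with (3.1) proves (3.2). ∎

## B Deterministic Estimates and Proof of Lemma 2

Throughout, $A$ is typical. Its degrees are at most $\Delta=\lceil s+4\sqrt{s\log d}\rceil=(1+o(1))s$. Each edge lies on $O(s^{m-1})$ paths of length $m$, so

$$\|N(B)\|_F^2\lesssim|B|/s\qquad(B\subseteq A). \tag{B.1}$$

Call a node *regular* if its ball of radius $4\ell+2$ is a tree whose nodes all have $|D_i-s|\le\sqrt s\log s$. By (T2) and (T4), only $d\,s^{-\omega(1)}$ nodes are irregular. Each contributes at most $s^{O(1)}$ to the local sums below, so their total contribution is negligible.

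Let $M=1+\max\{g(t):g\in\mathcal G,\ |t|\le3\}$. Let $\Sigma^\circ$ be $\Sigma$ with its eigenvalues capped at $M$. By (T3), this changes at most $r$ eigenvalues, each of size at most $s^{O(1)}$. Thus

$$\|\Sigma-\Sigma^\circ\|_F^2+\mathrm{KL}(\gamma_\Sigma\|\gamma_{\Sigma^\circ})\le s^{O(1)}. \tag{B.2}$$

### B.1 Entries of the covariance

**Lemma 3.** (a) If $i$ is regular and $\operatorname{dist}_A(i,j)=m\in\{1,\dots,2\ell\}$, then
$$\Sigma_{ij}=s^{-m/2}\big(c_m+O(\log s/\sqrt s)\big).$$
At larger distances, $\Sigma_{ij}=0$.

(b) Let $u_i=(D_i-s)/s$. There is $\beta=\beta(g)=O(1)$ such that
$$\sum_i(\Sigma_{ii}-1-\beta u_i)^2\lesssim d\log^4s/s^2.$$

*Proof.* (a) Along a walk of length $k$ from $i$ to $j$, the distance to $j$ traces a nonnegative lattice path from $m$ to $0$. There are $\int t^k\chi_m\,d\mu$ such paths, because $t\chi_m=\chi_{m+1}+\chi_{m-1}$. Each has $(k-m)/2$ upward steps, with $s+O(\sqrt s\log s)$ choices for each. Downward steps are forced. Now sum over the monomials of $g$.

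(b) For a rooted plane tree $T$ with $k$ edges, let $s^kh_T(i)$ be the number of homomorphisms from $T$ to $A$ that send the root to $i$. At a regular node, the relevant odd powers of $A$ have zero diagonal entry, and

$$s^{-k}(A^{2k})_{ii}=\sum_Th_T(i)+O(1/s).$$

The number of trees in this sum is $\int t^{2k}d\mu$. So it suffices to show

$$\|h_T-\mathbf 1-\deg(T)u\|\lesssim\sqrt d\log^2s/s, \tag{B.3}$$

where $\deg(T)$ is the degree of the root.

By (T2), $\|u\|\lesssim\sqrt{d/s}\,\log s$ and $\sum_iu_i^4\lesssim d\log^4s/s^2$. By (T1) and (T3), $\|Au\|/s\lesssim\sqrt d\log s/s$. The vector $h_T$ is the entrywise product of the bounded vectors $Ah_{T'}/s$, where $T'$ runs over the subtrees at the children of the root. By induction, each factor is $\mathbf 1+u+e_{T'}$ with $\|e_{T'}\|\lesssim\sqrt d\log^2s/s$. The product has entries $1+\deg(T)u_i+O(u_i^2+\sum_{T'}|e_{T'}(i)|)$. This proves (B.3). ∎

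### B.2 Proof of Lemma 2

**Reduction.** Replacing $g$ by $(g+\theta)/(1+\theta)$ divides $N(B)$ by $1+\theta$. By (B.1), this changes the left side by $O_\kappa(\theta|B|/s)$. By convexity it does not increase $K$. Also, decreasing $\kappa$ increases $\psi_\kappa$. Since $\theta$ is arbitrary, we may assume $g\ge2\kappa$.

Let $\mathbb T$ be the infinite $\Delta$-regular tree. Its distance-$m$ operators satisfy $A_2=A_1^2-\Delta I$ and $A_{m+1}=A_1A_m-(\Delta-1)A_{m-1}$ for $m\ge2$. Hence

$$I+N(\mathbb T)=g_d(A_1/\sqrt s),$$

where $g_d-g\to0$ coefficientwise. For large $d$, this operator has spectrum in $[\kappa,M]$. For any finite forest $G$ of maximum degree at most $\Delta$, the matrix $I+N(G)$ is a direct sum of its compressions. So it too has spectrum in $[\kappa,M]$.

Fix $\varepsilon>0$. Choose a polynomial $\phi$ with $\phi(1)=\phi'(1)=0$, with $\phi''\ge\psi_\kappa''$ on $\mathbb R$, and with $\phi''\le\psi''+\varepsilon$ on $[\kappa,M]$. To obtain $\phi''$, approximate $\psi_\kappa''$ from above on $[-2M,2M]$ and add a high even power of $2x/(3M)$. Then $\phi\ge\psi_\kappa$, so it suffices to bound $\Phi(B)$, where

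$$\Phi(G)=\operatorname{tr}\phi(I+N(G)).$$

**Increments are mutual informations.** The increment $\partial_e\Phi(G)=\Phi(G\cup e)-\Phi(G\setminus e)$ depends only on the ball $G_e$ of a fixed radius $k_\phi$ around $e$ in $G\cup e$. Suppose $G_e$ is a tree. Let $\iota(G,e)$ be the mutual information between the two sides of $e$ for a Gaussian vector with covariance $I+N(G_e)$. Enlarging the tree only adds coordinates on the two sides, so $\iota$ is increasing in $G$.

Write $I+N(G_e)=S+E$, where $S=I+N(G_e\setminus e)$ is block diagonal. The matrix $E$ is block off-diagonal, and $\|E\|_F^2\lesssim1/s$. We have

$$\operatorname{tr}\psi(S+E)-\operatorname{tr}\psi(S)=2\iota(G,e).$$

The function $x\mapsto\operatorname{tr}(\phi-\psi)(S+xE)$ has derivative zero at $x=0$. On $[0,1]$, its second derivative is at most $\varepsilon\|E\|_F^2$ in absolute value. Therefore

$$\partial_e\Phi(G)=2\iota(G,e)+O(\varepsilon/s). \tag{B.4}$$

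**Comparison with a regular graph.** Let $G^{(t)}$ keep each edge of $G$ independently with probability $t$. Differentiating $\mathbb E\Phi(G^{(t)})$ gives

$$\Phi(G)=\sum_{e\in G}\int_0^1\mathbb E\,\partial_e\Phi(G^{(t)})\,dt. \tag{B.5}$$

Put $\iota_*=\int_0^1\mathbb E\,\iota(\mathbb T^{(t)},e)\,dt$. If the ball of radius $k_\phi$ around $e$ in $A$ is a tree, it embeds in $\mathbb T$. By (T4), the other edges contribute at most $d^{1/2+o(1)}$ to (B.5). Monotonicity and (B.4) now give

$$\Phi(B)\le|B|\big(2\iota_*+O(\varepsilon/s)\big)+d^{1/2+o(1)}.$$

There are finite $\Delta$-regular graphs of arbitrarily large girth (Erdős and Sachs, 1963). Let $G$ be one of sufficiently large girth, on $m$ nodes. By (B.4) and (B.5),

$$\Phi(G)=\frac{m\Delta}2\big(2\iota_*+O(\varepsilon/s)\big).$$

On the other hand, $I+N(G)=g_d(G/\sqrt s)$. Counting closed walks gives

$$\frac{\Phi(G)}m=\int\phi(g)\,d\mu+o(1)\le K+O(\varepsilon)+o(1),$$

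because $\int\psi(g)\,d\mu=K$. Hence $s\iota_*\le K+O(\varepsilon)+o(1)$. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

### B.3 Small subgraphs are well conditioned

**Lemma 4.** There is $\kappa_0=\kappa_0(\ell)>0$ with the following property for large $d$. Let $B\subseteq A$ and $\rho=(|B|+b_*)/(ds)$. Then some symmetric $N'$ satisfies

$$I+N'\succeq\kappa_0I,\qquad\|N(B)-N'\|_F^2\lesssim\rho^{1/8}(|B|+b_*)/s.$$

*Proof.* Put $\eta=\rho^{1/8}$, and note that $s^{-2}\le\rho\le1$. Call a quantity *small* if it is $O(\eta(|B|+b_*)/s)$. A node is *heavy* if its $B$-degree is at least $\eta s$, and *light* otherwise. There are $h\le2|B|/(\eta s)$ heavy nodes. By (T3), they span $O(sh^2/d+\sqrt s\,h)=O(\eta|B|)$ edges.

So only $O(\eta|B|s^{m-1})$ paths of length $m$ in $B$ contain a light interior node or an edge between heavy nodes. Their contribution to $\|N(B)\|_F^2$ is small. The remaining paths are single edges and light–heavy–light paths.

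Let $X$ and $V$ be the light–light and light–heavy blocks of $B/\sqrt s$. The diagonal of $VV^T$ has small squared norm. Up to a small squared Frobenius error, therefore, $N(B)$ equals

$$\begin{pmatrix}c_1X+c_2VV^T&c_1V\\c_1V^T&0\end{pmatrix}. \tag{B.6}$$

Counting two-step paths through light nodes, and using (T4), shows that $\operatorname{tr}X^4$ is small. So is the squared Frobenius norm of the off-diagonal part of $V^TV$, whose diagonal entries are at most $1+o(1)$.

Fix $\varepsilon>0$. Delete the eigenvalues of $X$ exceeding $\varepsilon$ in absolute value and the singular values of $V$ exceeding $1+\varepsilon$. By the preceding bounds and the Hoffman–Wielandt inequality, this changes $X$, $V$ and $VV^T$ by small squared errors. Let $N'$ be the resulting matrix (B.6).

Up to a term of operator norm $|c_1|\varepsilon$, the matrix $I+N'$ is a direct sum of an identity and blocks

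$$\begin{pmatrix}1+c_2x^2&c_1x\\c_1x&1\end{pmatrix},\qquad0\le x\le1+\varepsilon.$$

The determinant of such a block is affine in $x^2$. It equals $1$ at $x=0$. At $x=1$ it equals $1+c_2-c_1^2$, the variance of the probability measure $g\,d\mu$. This variance is bounded away from zero on the compact set $\mathcal G$. Taking $\varepsilon$ small proves the lemma. ∎

## C Proof of Theorem 3.1

Probabilities are conditional on $\mathcal E$ unless stated otherwise.

### C.1 Side information

We reveal a few random edges, as in the pinning method (Montanari, 2008; Coja-Oghlan et al., 2018). The rates are chosen so that these edges say nothing about $z$.

Let $J=\lceil\log^3s\rceil$ and $p_0=\min_{a,a'}P_{aa'}$. Independently of everything else, give each edge $ij$ of $A$ at most one mark from $\{1,\dots,J\}$. Each mark has probability $p_0/(sP_{z_iz_j})$. Let $R_k$ be the set of edges with mark at most $k$, and put

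$$W'_k=(D,R_1,\dots,R_k),\qquad W_k=(z,W_k').$$

Given $(z,A,Y,R_1,\dots,R_k)$, the edges of $A\setminus R_k$ receive mark $k+1$ independently, with probabilities in $[c'/s,2/s]$ for a constant $c'>0$. By (2.2), $H(W_k)\lesssim dJ\log d=o(ds\log d)$.

We claim that $I(z;W'_k)=o(d)$, uniformly in $k\le J$. Conditioning on $\mathcal E$ changes a mutual information $I$ to at most $2(I+\log2)$. So for this claim we may work without conditioning.

Then $(R_1,\dots,R_k)$ is independent of $z$. Given both, $A\setminus R_k$ has independent edges on the pairs outside $R_k$, with probabilities

$$q_{ij}=\frac{sP_{z_iz_j}-kp_0}{d-kp_0}.$$

Compare it with the Poisson multigraph having edge means $q_{ij}$ on all pairs and loop means $q_{ii}/2$. For outcomes with $|A|\le ds$, the ratio of the two probabilities is at most $e^{O(s^2)}$. In the multigraph, given the number of edges between each pair of communities, the degrees within each community are uniformly multinomial.

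Let $x$ be the degree sequence of $A\setminus R_k$, and let $Q=\mathrm{Poi}(s')^{\otimes d}$ with $s'=s-kp_0$. A uniform multinomial vector is an i.i.d. Poisson vector conditioned on its sum. Hence

$$\frac{\mathbb P(x\mid z,R_1,\dots,R_k)}{Q(x)}\le e^{O(s^2)}\prod_a\mathbb P\{\mathrm{Poi}(d_as')=m_a\}^{-1},$$

where $d_a$ is the size of community $a$ and $m_a=\sum_{i:z_i=a}x_i$.

With high probability $|m_a-d_as'|\le2d^{3/4}$, and then the right side is at most $e^{d^{2/3}}$. By Markov's inequality, $Q(x)/\mathbb P(x\mid R_1,\dots,R_k)\le d$ with high probability. Thus the information density of $(z,W_k')$ is at most $2d^{2/3}$ with high probability. It is always at most $-\log\mathbb P(z)=O(d)$. The claim follows.

### C.2 Exposing the predictable edges

We construct sets $B_k\subseteq A\setminus R_k$, starting from $B_0=\emptyset$. Given the sets $F_1,\dots,F_k$ found so far, let $\mathcal F_k=\sigma(Y,W_k,F_1,\dots,F_k)$. Call a pair $(i,j)$ *suspicious at time $k$* if

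$$\mathbb P\big(\operatorname{dist}_A(i,j)\le2\ell\mid\mathcal F_k\big)\ge s^{-2}.$$

Let $C_{k+1}$ consist of the pairs $\{i',j'\}$ for which some suspicious pair $(i,j)$ has $i'$ within distance $2\ell$ of $i$, and $j'$ within distance $2\ell$ of $j$, in the graph $R_{k+1}$. Set

$$F_{k+1}=(C_{k+1}\cap A)\setminus(B_k\cup R_{k+1}),\qquad B_{k+1}=(B_k\setminus R_{k+1})\cup F_{k+1}.$$

The degree bound gives $|C_{k+1}|\le d\,s^{O(1)}$. For $j\le k$ we have $C_j\cap A=C_j\cap(B_k\cup R_k)$. So the construction can be replayed from $(Y,W_k,B_k)$, and $\mathcal F_k=\sigma(Y,W_k,B_k)$. Moreover,

$$\mathbb E|B_{k+1}|\ge(1-2/s)\,\mathbb E|B_k|+\mathbb E|F_{k+1}|. \tag{C.1}$$

The numbers $b_k=\mathbb E|B_k|+b_*$ lie in $[d/s,ds]$. Hence some $k<J$ has $b_{k+1}\le s^{2/J}b_k$. Fix this $k$, and drop it from $W,W',R,B,\mathcal F$ and $b$. By (C.1),

$$\mathbb E|F_{k+1}|\lesssim\frac b{\log^2s},\qquad\sum_{j\le k}\mathbb E|F_j|\le2b. \tag{C.2}$$

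Apply (2.2), with $\theta$ a large multiple of $\log s$, to each $F_j\subseteq C_j$ and to $B\subseteq A$. This gives

$$H(B\mid Y,W)+H(B\mid A)\lesssim b\log s=o(b\log d). \tag{C.3}$$

### C.3 Each exposed edge carries $\log d$ nats

We show that

$$I(B;Y\mid W)\ge(b-b_*)\log d-o(b\log d). \tag{C.4}$$

First work without conditioning on $\mathcal E$, and fix a value of $W$ whose degrees are at most $2s$. The graph $G=A\setminus R$ is simple, avoids $R$ and has prescribed degrees. Its probability is proportional to a product of edge weights with bounded ratios.

We use a switching argument. Suppose $G$ is required to contain $j$ specified edges, and consider a further edge $xy\in G$. Choose an unspecified edge $x'y'\in G$ with neither endpoint within distance one of $x$ or $y$ in $A$. Replace $xy,x'y'$ by $xx',yy'$. There are at least $|G|-j-O(s^2)$ choices. Each resulting graph arises in $O(s^2)$ ways, and its weight changes by a bounded factor. So the conditional probability of $xy$ is at most $O(s^2)/(|G|-j-O(s^2))$ whenever the denominator is positive.

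Let $F$ be a set of at least $d/s^2$ pairs, and multiply these bounds over its first $q=|F|-O(s^2)$ elements. We may assume $|F|\le|G|$. Then the denominators have product at least $q!$, so $\mathbb P(F\subseteq G\mid W)\le(Cs^2/q)^q$. Therefore

$$-\log\mathbb P(F\subseteq G\mid W)\ge\big(|F|-d/s^2\big)\big(\log d-C\log s\big).$$

This also holds, trivially, for smaller $F$.

Conditioning on $\mathcal E$ multiplies such probabilities by at most $1/\mathbb P(\mathcal E|W)$. By Jensen's inequality, the logarithm of this factor has mean at most $\log2$ given $\mathcal E$. Since $B=F$ implies $F\subseteq G$, we obtain

$$H(B\mid W)\ge\mathbb E|B|\log d-o(b\log d).$$

Subtracting $H(B\mid Y,W)$ and using (C.3) proves (C.4).

### C.4 The exposed edges explain the posterior covariance

Let $R^\circ$ be $R$ without the edges at nodes of $R$-degree above $12J$. With $\beta$ and $u$ from Lemma 3, define

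$$\Sigma_0=I+\beta\operatorname{diag}(u)+N(R^\circ).$$

This is a function of $W'$. Bounding row sums gives $\|\Sigma_0-I\|_{op}\lesssim\sqrt{\log d/s}+J/\sqrt s=o(1)$. We claim that

$$\mathbb E\big\|\mathbb E[\Sigma^\circ\mid\mathcal F]-\Sigma_0-N(B)\big\|_F^2\lesssim\frac b{s\log^2s}. \tag{C.5}$$

By (B.2), we may replace $\Sigma^\circ$ by $\Sigma$. Discard the rows $i$ that are irregular or lie within distance $2\ell$ of a node of $R$-degree above $12J$. By Chernoff's bound their expected number is $d\,s^{-\omega(1)}$, so they are negligible. Lemma 3(b) handles the diagonal.

Each remaining nonzero entry of $\Sigma-\Sigma_0-N(B)$ corresponds to a unique path of length $m\le2\ell$ in $A$. By Lemma 3(a), the paths inside $B\cup R$ contribute as follows, up to constants.

| Path | Number of paths | Squared entry |
|---|---|---|
| inside $R$ | $dJ^m$ | $s^{-m-1}\log^2s$ |
| inside $B$ | $\lvert B\rvert s^{m-1}$ | $s^{-m-1}\log^2s$ |
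| using both | $\lvert B\rvert Js^{m-2}$ | $s^{-m}$ |

Their expected total is $O\big((d\log^5s+b\log^3s)/s^2\big)$, which is within the bound (C.5). For all these terms, conditional expectation can only reduce the mean square.

Let $E$ collect the remaining entries, whose paths contain an edge outside $B\cup R$. If $(i,j)$ is not suspicious, Cauchy–Schwarz gives

$$\mathbb E[E_{ij}|\mathcal F]^2\le s^{-2}\,\mathbb E[E_{ij}^2|\mathcal F].$$

Since $\|E\|_F^2\lesssim d$, these pairs contribute $O(d/s^2)$.

The suspicious pairs contribute $O(\sum_ms^{-m}\mathbb E\nu_m)$. Here $\nu_m$ counts the paths of length $m$ in $A$ that have suspicious endpoints and an edge outside $B\cup R$. By (C.2), it remains to prove

$$\mathbb E\nu_m\lesssim s^{m-1}\,\mathbb E|F_{k+1}|. \tag{C.6}$$

Condition on $(z,A,Y,R_1,\dots,R_k)$. Flag an edge of $A\setminus R$ if it has mark $k+1$, and flag each edge of $R$ independently with probability $1/s$. All flagged edges lie in $R_{k+1}$.

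Fix an oriented edge $e\in A\setminus(B\cup R)$ and a position in $\{1,\dots,m\}$. Consider the paths counted by $\nu_m$ that traverse $e$ at that position. To each, associate the following event: among the edges of $A$ touching the path, the flagged ones are exactly the path edges other than $e$. Its probability is at least

$$(c'/s)^{m-1}(1-2/s)^{2s(m+1)}\gtrsim s^{1-m}.$$

These events are disjoint, because the path is recovered by following flags from the ends of $e$. On each of them $e\in C_{k+1}\setminus R_{k+1}$, so $e\in F_{k+1}$. Summing over edges and positions proves (C.6), and hence (C.5).

### C.5 Each exposed edge supplies at most $nK/s$ nats

Fix a small $\varepsilon>0$ and condition on a value of $(W,B)$. Put $\bar b=|B|+b_*$ and $\rho=\bar b/(ds)\in[s^{-2},1]$. With all expectations conditional on this value, let

$$\mathcal I=\mathbb E\,\mathrm{KL}(P_{Y|A,W,B}\|\gamma^n_{\Sigma^\circ}),\qquad\mathcal S=\mathbb E\|\mathbb E[\Sigma^\circ|\mathcal F]-\Sigma_0-N(B)\|_F^2,\qquad\bar\Sigma=\mathbb E\,\Sigma^\circ.$$

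We show that, for large $d$,

$$\mathrm{KL}(P_{Y|W,B}\|\gamma^n_{\Sigma_0})\le(K+C\varepsilon)\frac{n\bar b}s+C_\varepsilon(\mathcal I+n\mathcal S\log s). \tag{C.7}$$

**A bound through an intermediate Gaussian.** For $\theta\in[0,1/2]$, let $X=(Y+\sqrt\theta\,\xi)/\sqrt{1+\theta}$ with fresh Gaussian noise $\xi$. For a matrix $S$, write $S^\theta=(S+\theta I)/(1+\theta)$. Put $N=N(B)/(1+\theta)$. Let $T$ be any fixed matrix with $\kappa I\preceq T\preceq MI$, and put $\mathcal T=\|T-\Sigma_0^\theta-N\|_F^2$.

Under $\gamma_T^n$, the function $\log(d\gamma_T^n/d\gamma^n_{\Sigma_0^\theta})$ is a Gaussian quadratic form. Its centered log moment generating function at $\varepsilon$ is $O(\varepsilon^2n\|T-\Sigma_0^\theta\|_F^2)$. So (2.1) gives

$$\mathrm{KL}(P_X\|\gamma^n_{\Sigma_0^\theta})\le n\,\mathrm{KL}(\gamma_T\|\gamma_{\Sigma_0^\theta})+C\varepsilon n\|T-\Sigma_0^\theta\|_F^2+(1+\varepsilon^{-1})\,\mathrm{KL}(P_X\|\gamma_T^n).$$

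The matrix $(\Sigma_0^\theta)^{-1/2}T(\Sigma_0^\theta)^{-1/2}$ has eigenvalues at least $\kappa/2$. Its Frobenius distance from $I+N$ is at most $2\sqrt{\mathcal T}+o(\|N\|_F)$. Use the Hoffman–Wielandt inequality, the bound on $\psi_{\kappa/2}''$, (B.1), and Lemma 2 for $(g+\theta)/(1+\theta)$. They give

$$\mathrm{KL}(\gamma_T\|\gamma_{\Sigma_0^\theta})\le(K+\varepsilon)\bar b/s+C_{\varepsilon,\kappa}\mathcal T.$$

Bound $\mathrm{KL}(P_X\|\gamma_T^n)$ by (3.2), with $V=A$ and $\Gamma=I_n\otimes(\Sigma^\circ)^\theta$. By data processing and Jensen's inequality, passing from $Y$ to $X$ increases neither $\mathcal I$ nor $\mathcal S$. Since $\Lambda\le\Lambda_0$, we have $\mathcal R(t)\lesssim ndt^{1/4}$. Altogether,

$$\mathrm{KL}(P_X\|\gamma^n_{\Sigma_0^\theta})\le(K+C\varepsilon)\frac{n\bar b}s+C_{\varepsilon,\kappa}\Big(\mathcal I+n(\mathcal S+\mathcal T)\log\frac1t+ndt^{1/4}\Big), \tag{C.8}$$

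where $C$ does not depend on $\kappa$.

**Small sets.** Take $\theta=0$ and $t=\rho^8$. Obtain $T$ from $\bar\Sigma$ by raising all eigenvalues below $\kappa_0/2$ to $\kappa_0/2$. This is the Frobenius projection onto $\{S\succeq\kappa_0I/2\}$, a set that contains the matrix $\Sigma_0+N'$ from Lemma 4. Also $\|\bar\Sigma-\Sigma_0-N(B)\|_F^2\le\mathcal S$. Hence

$$\mathcal T\lesssim\mathcal S+\rho^{1/8}\bar b/s,\qquad dt^{1/4}=\rho\,\bar b/s,\qquad\log(1/t)\le16\log s.$$

Since $\rho^{1/8}\log(1/\rho)\to0$ as $\rho\to0$, (C.8) implies (C.7) whenever $\rho\le\rho_0(\varepsilon)$.

**Large sets.** Suppose $\rho>\rho_0$. By (3.1),

$$\mathrm{KL}(P_{Y|W,B}\|\gamma^n_{\Sigma_0})\le\mathrm{KL}(P_X\|\gamma^n_{\Sigma_0^\theta})+C(\mathcal I+nd\theta^{1/4}).$$

Take $\theta=(\varepsilon\rho_0)^4$, so that $d\theta^{1/4}\le\varepsilon\bar b/s$. Apply (C.8) with $T=\bar\Sigma^\theta$, $\kappa=\theta/2$ and $t=1/s$. Then $\mathcal T\le\mathcal S$ and $dt^{1/4}=o(\bar b/s)$. So (C.7) holds again.

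### C.6 Completing the proof

Average (C.7) over $(W,B)$. By (B.2) and (C.3),

$$\mathbb E\,\mathcal I=I(B;Y\mid A,W)+n\,\mathbb E\,\mathrm{KL}(\gamma_\Sigma\|\gamma_{\Sigma^\circ})=o(b\log d).$$

By (C.5), $n\log s\;\mathbb E\mathcal S\lesssim b\log d/\log s$. Since $\varepsilon$ is arbitrary,

$$\mathbb E\,\mathrm{KL}(P_{Y|W}\|\gamma^n_{\Sigma_0})+I(B;Y\mid W)=\mathbb E\,\mathrm{KL}(P_{Y|W,B}\|\gamma^n_{\Sigma_0})\le\frac{nK}s\,b+o(b\log d).$$

Subtracting (C.4) proves (3.3). ∎

## D Proofs for Section 4

### D.1 Proof of Theorem 4.1

Fix $\Lambda_0$ and first condition on $\mathcal E$. The left side of (3.3) is nonnegative. Hence $b\lesssim b_*$, and that left side is at most $b_*\log d=o(d)$. Since $\Sigma_0$ depends only on $W'$,

$$I(z;Y)\le I(z;W')+I(z;Y\mid W')\le o(d)+\mathbb E\,\mathrm{KL}(P_{Y|W}\|\gamma^n_{\Sigma_0})=o(d).$$

Every suspicious edge of $A$ lies in $B_{k+1}\cup R_{k+1}$, whose expected size is $O(b+dJ)=o(ds)$. Every pair that is not suspicious is an edge with posterior probability at most $s^{-2}$. So $\mathbb E|\widehat A\cap A|=o(ds)$.

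Removing the conditioning gives, uniformly in the filter,

$$\frac{I(z;Y)}d+\sup_{\widehat A}\frac{\mathbb E|\widehat A\cap A|}{ds}\le o(1)+C\,\mathbb P(\Lambda>\Lambda_0), \tag{D.1}$$

where $C$ depends only on $r$. If $\mathbb P(\mathcal E)<1/2$, this inequality is trivial. Under Assumption 3, letting $\Lambda_0\to\infty$ proves the first and last assertions.

Let $\mathbf 1_a$ be the indicator of community $a$. For a fixed vector $x$ with $\|x\|\le1$, Hoeffding's lemma gives $\mathbb E\exp\big(\langle x,\mathbf 1_a-\pi_a\mathbf 1\rangle^2\big)\le\sqrt2$. By (2.1), every $x=x(Y)$ in the unit ball satisfies

$$\mathbb E\langle x,\mathbf 1_a-\pi_a\mathbf 1\rangle^2\le I(z;Y)+\log\sqrt2=o(d). \tag{D.2}$$

The vectors $\mathbf 1_a/\sqrt{d_a}$ form an orthonormal basis of the range of $U$. So $\|U^Tx\|^2=\langle x,\mathbf 1\rangle^2/d+o_P(1)$. Summing over the columns of $\widehat U$ gives $\|U^T\widehat U\|_F^2\le1+o_P(1)$, which is (4.1). ∎

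### D.2 Proof of Theorem 4.2

**Step 1: preprocessing.** For typical $A$, counting closed walks shows that the moments of the spectral distribution of $A/\sqrt s$ converge to those of $\mu$. Thus $\operatorname{tr}\Sigma=(1+o(1))d$ and $\operatorname{tr}\Sigma^2=O(d)$, so $\|Y\|_F^2/(nd)=(1+o_P(1))v$. With high probability $\hat v$ takes one of two deterministic values. By a union bound, we may treat it as fixed.

After Step 1 of the algorithm, the model has $v\in[1/2,4]$ and $g\ge\theta/4$. Moving $(v,g)$ to the nearest net point changes the joint law by $o(1)$ in total variation. By uniform continuity of $K$, we can choose $\theta$ so small that $n\ge(1+\delta/2)n_*$ for this new model. The first part of the sample then has at least $\lceil n_*\rceil$ signals, and the second has $n_2\gtrsim s\log d$. Now $\Lambda\le4/\theta$ always, and we condition on typicality.

**Step 2: the posterior has small entropy.** Let $Y'$ consist of $n'=\lceil n_*\rceil$ signals. Convergence of moments, $g\ge\theta/4$ and $\|\Sigma_0-I\|_{op}=o(1)$ give $\mathrm{KL}(\gamma_\Sigma\|\gamma_{\Sigma_0})=(K+o(1))d/2$. By Theorem 3.1,

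$$I(A;Y'\mid W)=n'\,\mathbb E\,\mathrm{KL}(\gamma_\Sigma\|\gamma_{\Sigma_0})-\mathbb E\,\mathrm{KL}(P_{Y'|W}\|\gamma_{\Sigma_0}^{n'})=\big(\tfrac12+o(1)\big)ds\log d.$$

Counting graphs with at most $d\Delta/2$ edges gives $H(A)\le(\frac12+o(1))ds\log d$. Therefore

$$H(A\mid Y')\le H(A\mid Y',W)+H(W)=o(ds\log d),$$

uniformly in the filter. Choose $\varepsilon_d\to0$ so that this bound is $o(\varepsilon_d\,ds\log d)$. By Markov's inequality, the list contains the true triple with high probability. Its size is $\exp(o(ds\log d))$.

**Step 3: selection.** Consider a listed triple with covariance $v'\Sigma'$. Let $\lambda_i$ be the eigenvalues of $(v\Sigma)^{-1/2}v'\Sigma'(v\Sigma)^{-1/2}$. By the Bhattacharyya bound, its held-out likelihood reaches that of the truth with probability at most

$$\prod_i\Big(\frac{2\sqrt{\lambda_i}}{1+\lambda_i}\Big)^{n_2/2}\le\exp\Big(-C^{-1}n_2\sum_i\min\{(\lambda_i-1)^2,1\}\Big).$$

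A union bound shows that the sum is $o_P(d)$ for the selected triple. Both covariances are bounded below. Both are bounded above, apart from at most $r$ eigenvalues of size at most $s^{O(1)}$. Hence

$$\|v'\Sigma'-v\Sigma\|_F^2=o_P(d). \tag{D.3}$$

Since $K=\int\psi(g)\,d\mu\lesssim\sum_{m\ge1}c_m^2$, some $m\in\{1,\dots,2\ell\}$ has $|c_m|\gtrsim1$. From now on, ignore the negligibly many configurations that involve a node irregular in $A$ or $\widehat A$.

By Lemma 3(a), a pair at distance $m$ in $A$ and at greater distance in $\widehat A$ contributes $\gtrsim s^{-m}$ to (D.3). Only $O(ds^{m-1})$ pairs are at distance less than $m$ in $\widehat A$. So, with high probability,

$$\text{all but }o(ds^m)\text{ pairs at distance }m\text{ in }A\text{ are at distance }m\text{ in }\widehat A. \tag{D.4}$$

**Step 4: from distances to edges.** Both graphs have $(1+o(1))ds/2$ edges. So if $m=1$, (D.4) gives $|\widehat A\triangle A|=o(ds)$. Suppose $m\ge2$.

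A pair $(i,j)$ at distance 2 in $A$ has $(1+o(1))s^{m-1}$ nodes $w$ at distance $m$ from both. Each pair $(i,w)$ occurs in $O(s)$ such triples. By (D.4), all but $o(ds^2)$ of these pairs $(i,j)$ have at least $s^{m-1}/2$ nodes at $\widehat A$-distance $m$ from both. In a tree of degree $O(s)$, this number is zero for a pair at odd distance, and $O(s^{m-h})$ for a pair at distance $2h$. Hence (D.4) also holds for $m=2$.

It follows that, for all but $o(d)$ nodes $k$, all but $o(s^2)$ pairs of $A$-neighbors of $k$ are at distance 2 in $\widehat A$. For such $k$, choose a neighbor $i$ at $\widehat A$-distance 2 from all but $o(s)$ of the other neighbors. Group these neighbors by the middle node of their $\widehat A$-path to $i$. Nodes in different groups are at distance 4, so one group has size $(1-o(1))s$. Call its middle node $\varphi(k)$.

Two regular nodes share at most one neighbor, so $\varphi$ is injective. Extend it to a permutation. Then $A_{ki}=\widehat A_{\varphi(k),i}$ for all but $o(ds)$ ordered pairs. Symmetry of $\widehat A$ yields

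$$A_{ki}=A_{\varphi^{-1}(i),\varphi(k)}\quad\text{for all but }o(ds)\text{ ordered pairs.} \tag{D.5}$$

Fix $\varepsilon>0$, and suppose $\varphi$ moves at least $\varepsilon d$ nodes. If $\varphi(k)\ne k$, the two unordered pairs in (D.5) can coincide only when $i=\varphi(k)$. So at least $\varepsilon ds/2$ oriented edges are mapped to different edges of $A$. Each unordered pair occurs in at most four of these couples. We can therefore choose $q=\lfloor\varepsilon ds/16\rfloor$ couples involving $2q$ distinct edges. The probability that such a configuration exists for any permutation is at most

$$2\,d!\binom{d^2}q(Cs/d)^{2q}\le2\,d!\,(C's^2/q)^q\longrightarrow0.$$

Thus $\varphi$ moves $o_P(d)$ nodes, and $|\widehat A\triangle A|=o_P(ds)$.

**Step 5: the subspace.** Write $L_0U=U\Theta$, where $\Theta$ is diagonal with entries $\gtrsim s$. The entries of $U$ are $O(d^{-1/2})$, and each row of $\widehat A-A$ has $O(s)$ nonzero entries. So

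$$\|(\widehat A-A)U\|_F^2\lesssim\frac sd\,|\widehat A\triangle A|=o_P(s^2).$$

With (T3), this gives $\|\widehat AU-U\Theta\|_F=o_P(s)$. Since $\widehat A$ is typical, it has norm at most $3\sqrt s$ on the orthogonal complement of the range of $\widehat U$. Projecting onto that complement gives $\|(I-\widehat U\widehat U^T)U\|_F=o_P(1)$. ∎

### D.3 Proof of Theorem 4.3

Apply (D.2) to the indicator of $\{i:\hat z_i=a'\}$ divided by $\sqrt d$. This gives

$$\#\{i:\hat z_i=a',\ z_i=a\}=\pi_a\,\#\{i:\hat z_i=a'\}+o_P(d),$$

which proves the first statement.

For the second, the distinct rows of $U$ are $\gtrsim d^{-1/2}$ apart. Let $e=\min_O\|\widehat U-UO\|_F$, the minimum being over orthogonal matrices. Lei and Rinaldo (2015, Lemma 5.3) show that constant-factor approximate $k$-means then misclassifies $O(de^2)$ nodes, once $e$ is small enough. By Theorem 4.2, $e=o_P(1)$. ∎

## E Proof of Theorem 5.1

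(i) By continuity, $K(g)-K_\alpha\to0$ uniformly over (5.1), and $K_\alpha$ is bounded away from zero for $|\alpha|\le\alpha_0$. So Theorem 4.2 gives the positive statement.

For the negative statement, fix $A$ and $a_2,\dots,a_\ell$. Since $v\lesssim s$, the eigenvalues of $\Sigma$ are at least $(\alpha+x_i)^2/C$, for real numbers $x_i$ that do not depend on $\alpha$. The identity $\int_{\mathbb R}\log(1+t/x^2)\,dx=2\pi\sqrt t$ gives

$$\int_{-\alpha_0}^{\alpha_0}\log\det(I+t\Sigma^{-1})\,d\alpha\lesssim d\sqrt t.$$

Bound the supremum defining $\Lambda$ by a sum over $t=2^{-j}$. This yields $\int_{-\alpha_0}^{\alpha_0}\Lambda\,d\alpha\lesssim\sum_{j\ge0}2^{-j/4}\lesssim1$. Therefore

$$\int_{-\alpha_0}^{\alpha_0}\mathbb P(\Lambda>\Lambda_0)\,d\alpha\lesssim1/\Lambda_0.$$

Integrate (D.1) over $\alpha$, with $n=\lfloor(1-\delta)s\log d/K_\alpha\rfloor$. Let $d\to\infty$ and then $\Lambda_0\to\infty$. The integral of the left side of (D.1) tends to zero. So that left side is uniformly $o(1)$ outside a set of measure $o(1)$, and the same holds for smaller $n$. The bound (4.1) then follows from (D.2).

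(ii) For $|\alpha|\le1$ we have $K_\alpha\ge1$. Theorem 4.2 therefore applies uniformly when $n\ge(1+\delta)s\log d$. The loss is bounded, so the risk tends to zero.

As $\alpha\to0$, $K_\alpha\to1$. If $n\le(1-\delta)s\log d$, then $n\le(1-\delta/2)s\log d/K_\alpha$ on a fixed interval around zero. For large $d$, this interval contains an intercept outside the exceptional set of (i). For that filter, every estimator has risk at least $2(r-1)-o(1)$. A fixed subspace containing $\mathbf 1$ attains this value. ∎
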